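\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\risk}{\mathcal{R}}

\title{On the necessity of sample splitting for\\ distribution-free prediction intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Split conformal prediction reports a fitted function together with a margin for each confidence level, and the coverages of the resulting intervals have a joint law that does not depend on the data distribution. It pays for this by withholding observations from the fit. This article shows that the payment cannot be avoided. Every procedure with intervals of this shape and a distribution-free coverage law, randomized or not, contains a hidden calibration set with one observation for each level. We use this finite-sample fact to determine, with the exact constant, the smallest asymptotic risk of the fit for every arrangement of levels in a regression model of fixed dimension. In particular, no such procedure has the coverage law of split conformal prediction and a more efficient fit. We also show that no choice of margin gives least squares a distribution-free coverage law, and that an affine procedure with $n$ levels must use a slope that is independent of the data.
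\end{abstract}

\section{Introduction}

\subsection{Prediction intervals of a prescribed shape}

Let $Z_i=(X_i,Y_i)$, $i=1,\ldots,n$, be independent observations from a distribution $\prob$ on $\X\times\R$, where $\X$ is a Borel subset of $\R^p$. Hong and Nasreddine (2025) point to three practical challenges of full conformal prediction (Vovk et al.\ 2005): its region is hard to determine exactly, expensive to compute, and of uncontrolled shape. They meet all three with a polynomial non-conformity measure. Their upper prediction bound is a linear function of the predictors plus an order statistic of the residuals, and its slope is chosen by the user. The transformation method of Hong (2026) allows any function fixed in advance. Split conformal prediction (Papadopoulos et al.\ 2002; Lei et al.\ 2018) learns the function from part of the sample and takes the order statistics from the rest. In these constructions, an observation that calibrates the interval does not help to fit it. We ask whether this is necessary.

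To cover upper, lower and two-sided intervals together, let $\Sigma$ be $\{1\}$, $\{-1\}$ or $\{-1,1\}$, respectively. Let $\phi=(\phi_1,\ldots,\phi_d)$ be linearly independent Borel functions on $\X$, and put
\[
f_\theta(x)=\theta\cdot\phi(x),\qquad s_\theta(x,y)=\max_{\sigma\in\Sigma}\sigma\{y-f_\theta(x)\}.
\]
In the one-sided cases an intercept can be absorbed into the margin, so there we assume that $1,\phi_1,\ldots,\phi_d$ are linearly independent. A \emph{procedure with $L$ levels} is a measurable map from the sample and an independent random seed to a vector $\hat\theta\in\R^d$ and real margins $q_1<\cdots<q_L$, with $q_1>0$ in the two-sided case. Its regions and their coverages are
\[
C_l=\{(x,y): s_{\hat\theta}(x,y)\le q_l\},\qquad U_l=\prob(C_l),\qquad l=1,\ldots,L.
\]
For instance, the two-sided interval at $x$ is $f_{\hat\theta}(x)\pm q_l$. Let $\PP$ be the set of distributions under which $Y$ has a conditional Lebesgue density given $X$. As in the theory of tolerance regions, we call a procedure \emph{distribution-free} if the law of $(U_1,\ldots,U_L)$ is the same for all $\prob\in\PP$. Equivalently, the joint law of the coverage indicators of any batch of test points does not depend on $\prob$.

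Split conformal prediction with $L$ calibration points is distribution-free, since its coverages are distributed as the order statistics of $L$ independent uniform variables. This property is stronger than marginal validity. It underlies the training-conditional and multiple-testing guarantees of the method (Vovk 2012; Bates et al.\ 2023; Gazin et al.\ 2024). A fixed function gives the same law with $L=n$.

Our definition allows $\hat\theta$ and the margins to depend on all the data in any way. We assume no symmetry, continuity, stability or equivariance. Linearity in $\theta$ is no restriction when $\X$ is finite. Hence Theorems~\ref{thm:main}--\ref{thm:holdout} below apply to an arbitrary learning algorithm on any finitely supported design.

\subsection{Extant approaches to avoiding sample splitting}

The oldest approach comes from tolerance regions. Wilks (1941) obtained distribution-free limits from order statistics, and Robbins (1944) proved a converse for continuous symmetric limits computed from a univariate sample. Tukey (1947), Fraser (1953) and Kemperman (1956) developed statistically equivalent blocks. In the later versions, each cut may depend on what the earlier cuts have revealed, so a distribution-free region can learn from the data without a split. Fraser and Guttman (1956) gave an analytic condition for a region to be distribution-free.

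A second approach uses scenario optimization. Campi and Garatti (2008) obtained an exact Beta law for fully supported convex programs, which fit several parameters on the sample that also calibrates them. L\"utzow et al.\ (2026) optimize several calibration variables in conformal prediction.

A third approach uses all the data and gives up the exact law. Full conformal prediction and the jackknife+ have no general training-conditional guarantee (Bian and Barber 2023), but approximate guarantees hold under stability or modeling assumptions (e.g., Amann 2025; Gibbs and Cand\`es 2025).

If one does split, the proportion can be optimized (Das et al.\ 2026). We know of no earlier result that bounds the accuracy of the fit over all distribution-free procedures.

\subsection{Our contributions}

The first two approaches show that a distribution-free procedure need not look like a split. This raises four questions.
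\begin{enumerate}
\item[(I)] Does every distribution-free procedure contain a calibration set in disguise?
\item[(II)] Can a procedure have the coverage law of split conformal prediction and a more efficient fit?
\item[(III)] Can some choice of margin make the least squares fit distribution-free?
\item[(IV)] Can the slope in the formula of Hong and Nasreddine (2025) be learned while all $n$ levels remain distribution-free?
\end{enumerate}
The answer to (I) is yes, and the other answers are no.

Our main theorem measures the cost of calibration in the following model, which is used only to assess efficiency. Let $\phi$ be bounded, and let $\Q$ be a distribution on $\X$ under which $\phi_1,\ldots,\phi_d$ are orthonormal. In the one-sided cases, let them also have mean zero. Suppose
\begin{equation}
\label{eq:model}
Y=f_\theta(X)+\varepsilon,\qquad X\sim\Q,\qquad \theta\in\Theta,
\end{equation}
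where $\Theta\subset\R^d$ is an open ball. The error $\varepsilon$ is independent of $X$ and has a positive, symmetric, continuously differentiable density $g$ with finite variance and finite Fisher information $I$. Let $G$ be the distribution function of $\max_{\sigma\in\Sigma}\sigma\varepsilon$, and put
\[
\psi=-g'/g,\qquad J(u)=\psi\{G^{-1}(u)\}^2,\qquad\text{so that}\qquad \int_0^1J(u)\,du=I.
\]
For a sequence of distribution-free procedures, one for each $n$, define the risk
\[
\risk=\lim_{M\to\infty}\liminf_{n\to\infty}\,\sup_{\theta\in\Theta}\E_\theta\min\{n|\hat\theta-\theta|^2,M\}.
\]
We say the sequence has \emph{profile} $\nu$ if the measures $n^{-1}\sum_l\mathrm{Law}(U_l)$ on $[0,1]$ converge weakly to $\nu$. The profile records how many levels there are and where they lie.

\begin{thm}
\label{thm:main}
(a) The profile $\nu$ of any sequence of distribution-free procedures is at most Lebesgue measure, and
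\begin{equation}
\label{eq:main}
\risk\ \ge\ \frac{d}{I-\int J\,d\nu},
\end{equation}
where $d/0=\infty$.

(b) For every measure $\nu$ on $[0,1]$ that is at most Lebesgue measure, some sequence of distribution-free procedures with profile $\nu$ attains equality in (\ref{eq:main}).
\end{thm}

Section~2 answers Questions~(I)--(IV) and proves part~(a). Section~3 constructs the procedure for part~(b). Section~4 evaluates the bound for normal errors, and Section~5 discusses its scope.

\section{Answers to Questions~(I)--(IV)}

Throughout this section the procedure is distribution-free. We may also assume that the conditional law of its output is symmetric in the observations, because shuffling the sample does not change the joint law of the output and the unordered sample. We write $\E[\,\cdot\mid z^n]$ for the expectation over the seed when the data are $z^n=(z_1,\ldots,z_n)$.

\subsection{Two identities}

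Fix a set $\LL$ of $k\ge1$ levels, and let $F=\sum_{l\in\LL}1_{C_l}$. The law of $U=\int F\,d\prob$ does not depend on $\prob\in\PP$. Like Fraser and Guttman (1956), we start from the moments of the coverage. We put them in a differential form that can be localized.

\begin{lem}
\label{lem:identity}
Let $\mu_1,\ldots,\mu_D$ be positive multiples of members of $\PP$, with total masses $|\mu_v|$, and let $\kappa_v=\int F\,d\mu_v$. If $\Phi$ is smooth on $\R^D$ and $\Phi(u|\mu_1|,\ldots,u|\mu_D|)=0$ for all $u\in\R$, then
\begin{equation}
\label{eq:identity}
\sum_{v_1,\ldots,v_n=1}^D\int\E\big[\partial_{v_1}\cdots\partial_{v_n}\Phi(\kappa)\mid z^n\big]\,\mu_{v_1}(dz_1)\cdots\mu_{v_n}(dz_n)=0.
\end{equation}
\end{lem}

\begin{proof}
For any smooth $\Phi$, put $\Phi_0(u)=\Phi(u|\mu_1|,\ldots,u|\mu_D|)$. It suffices to show that the left side of (\ref{eq:identity}) equals $\E\,\Phi_0^{(n)}(U)$. First let $\Phi(\kappa)=(a\cdot\kappa)^{n+j}$, where $j\ge0$ and $a\in(0,\infty)^D$. The measure $\mu=\sum_va_v\mu_v$ is a multiple of a member of $\PP$, so the left side is
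\[
\frac{(n+j)!}{j!}\int\E\Big[\Big(\int F\,d\mu\Big)^j\,\Big|\, z^n\Big]\mu^n(dz^n)=\frac{(n+j)!}{j!}\,|\mu|^{n+j}\,\E U^j=\E\,\Phi_0^{(n)}(U).
\]
These powers span the homogeneous polynomials of degree $n+j$, and both sides vanish for polynomials of degree less than $n$. Thus the equality holds for all polynomials. Since $\kappa$ and $U$ are bounded, the general case follows by approximating $\Phi$ and its derivatives up to order $n$ uniformly on a box.
\end{proof}

Now fix a nonempty finite set $\X_0\subseteq\X$. For $e=(l,x,\sigma)\in\LL\times\X_0\times\Sigma$, let
\[
h_e=\sigma f_{\hat\theta}(x)+q_l,
\]
so that $\sigma h_e$ is an endpoint of the section of $C_l$ at $x$. Call a vector $h=(h_e)$ \emph{feasible} if it arises from some $\theta$ and some admissible margins. For a feasible vector, the endpoints above each $x$ are distinct.

Let $0\le j\le n$. Take a feasible $h^0$ and points $(x_i,y_i^0)\in\X_0\times\R$, $i\le n-j$, none of which is an endpoint for $h^0$. Define the segments
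\[
W_e=\{x\}\times\{y:|\sigma y-h_e^0|<\delta\},\qquad A_i=\{x_i\}\times(y_i^0-\delta,y_i^0+\delta).
\]
Choose $\delta>0$ so small that the $W_e$ are disjoint from each other and from all the $A_i$. Let $\BB=\{h:\max_e|h_e-h^0_e|<\delta\}$.

\begin{lem}
\label{lem:local}
For every smooth $H$ with compact support in $\BB$,
\begin{equation}
\label{eq:local}
\sum_{e_1,\ldots,e_j}\ \int_{A_1\times\cdots\times A_{n-j}\times W_{e_1}\times\cdots\times W_{e_j}}\E\big[\partial_{e_1}\cdots\partial_{e_j}H(h)\mid z^n\big]\,dy_1\cdots dy_n=0.
\end{equation}
\end{lem}

\begin{proof}
Let $A_0$ be a vertical segment of unit length on which $F=0$ whenever $h\in\BB$. We apply Lemma~\ref{lem:identity} to Lebesgue measure on each of the segments $W_e$ and $A_0,\ldots,A_{n-j}$. Denote the integrals of $F$ over them by $\kappa_e$ and $\kappa_0,\ldots,\kappa_{n-j}$. For $e=(l,x,\sigma)$, let $k_e$ be the number of levels in $\LL$ greater than $l$, and define
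\[
\tilde h_e=h^0_e+\kappa_e-2\delta k_e-\delta.
\]
If $h\in\BB$, then $\tilde h=h$, $\kappa_0=0$, and each $\kappa_i$ with $i\ge1$ equals a constant $\kappa_i^0$.

Conversely, suppose $h$ is feasible and $\tilde h\in\BB$. Then the average of $F$ on $W_e$ lies strictly between $k_e$ and $k_e+1$. Since $\{F\ge k_e+1\}=C_l$, the segment $W_e$ meets both $C_l$ and its complement. It therefore contains an endpoint of the section of $C_l$ at $x$. This section has $|\Sigma|$ endpoints, and its $|\Sigma|$ segments are disjoint and in the same order. Hence $h\in\BB$.

Now put
\[
\Phi(\kappa)=H(\tilde h)\,\chi(\kappa_0)\prod_{i=1}^{n-j}(\kappa_i-\kappa_i^0),
\]
where $\chi$ is smooth and equals $1$ near $0$. On the line in Lemma~\ref{lem:identity} we have $\kappa_e=2\delta u$ and $\kappa_0=u$. There $H(\tilde h)\ne0$ forces $u\ge u_0$ for some $u_0>0$. So $\Phi$ vanishes on this line if we take $\chi=0$ on $[u_0,\infty)$.

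At a value of $\kappa$ that the procedure can produce, every derivative of $\Phi$ vanishes unless $h\in\BB$. If $h\in\BB$, a derivative vanishes unless it involves each of $\kappa_1,\ldots,\kappa_{n-j}$ exactly once and does not involve $\kappa_0$. The other $j$ differentiations then fall on $H$. By symmetry, the left side of (\ref{eq:identity}) is $n!/j!$ times the left side of (\ref{eq:local}).
\end{proof}

\subsection{The hidden calibration set}

\noindent\textbf{Answer to Question (I): Yes. Each level passes through an observation, and these observations behave like held-out data.}

\medskip

Call $Z_i$ a \emph{boundary point} of level $l$ if $s_{\hat\theta}(Z_i)=q_l$. Call a level \emph{simple} if it has exactly one boundary point.

\begin{thm}
\label{thm:boundary}
For all $x_1,\ldots,x_n$ and almost all $(y_1,\ldots,y_n)$, with probability one, every level has a boundary point and all but at most $d$ levels are simple. In particular, $L\le n$.
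\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:local} with $\LL=\{l\}$, $j=0$ and $H\ge0$. It shows that the event $\{z^n\in A_1\times\cdots\times A_n,\ h\in\BB\}$ is null. Countably many such events cover the event that level $l$ has no boundary point.

If $d+1$ levels have two or more boundary points, there are $d+1$ disjoint pairs $(i,i')$, with signs, such that
\[
\sigma_iy_i-\sigma_{i'}y_{i'}=\hat\theta\cdot\{\sigma_i\phi(x_i)-\sigma_{i'}\phi(x_{i'})\}.
\]
The left sides define a linear map from $\R^n$ onto $\R^{d+1}$. The right sides lie in a subspace of dimension at most $d$ that does not depend on $y$. So each of the finitely many choices of pairs and signs confines $y$ to a null set.
\end{proof}

The next lemma describes where the boundary points can be. Fix $\LL$ with $|\LL|=k$, and fix $x_1,\ldots,x_{n-k}$. For $v=(v_l)_{l\in\LL}$, where $v_l=(x_l',\sigma_l)\in\X\times\Sigma$, consider the sample made of $(x_i,y_i)$, $i\le n-k$, and $(x'_l,y'_l)$, $l\in\LL$. Let $E_v$ be the event that $\sigma_l\{y'_l-f_{\hat\theta}(x'_l)\}=q_l$ for all $l\in\LL$, and that none of the first $n-k$ observations is a boundary point of a level in $\LL$. For a bounded Borel function $\Psi$ with bounded support, define
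\[
m(v)=\int_{\R^n}\E\big[\Psi(y_1,\ldots,y_{n-k},\hat\theta,(q_l)_{l\in\LL})\,1_{E_v}\mid z^n\big]\,dy\,dy'.
\]
This is finite, because $E_v$ confines $y'$ to a bounded set when $\Psi\neq0$.

\begin{lem}
\label{lem:cancel}
Let $\lambda_l$, $l\in\LL$, be finitely supported functions on $\X\times\Sigma$ such that
\begin{equation}
\label{eq:relation}
\sum_{l\in\LL}\sum_{x,\sigma}\lambda_l(x,\sigma)\{\sigma f_\theta(x)+q_l\}=0\quad\text{for all $\theta\in\R^d$ and $q\in\R^{\LL}$.}
\end{equation}
Then $\sum_v m(v)\prod_{l\in\LL}\lambda_l(v_l)=0$.
\end{lem}

\begin{proof}
Let $\X_0$ contain $x_1,\ldots,x_{n-k}$ and all predictor values in the supports of the $\lambda_l$. Enlarge it so that the linear map $(\theta,q)\mapsto h$ is injective. Write $\lambda_e=\lambda_l(x,\sigma)$ and $\ell(h)=\sum_e\lambda_eh_e$. By (\ref{eq:relation}), $\ell$ vanishes at every feasible $h$.

Apply Lemma~\ref{lem:local} with $j=k$ and $H=\ell^kH_0$, where $H_0$ is smooth with compact support in $\BB$. At a feasible $h$,
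\[
\partial_{e_1}\cdots\partial_{e_k}H(h)=k!\,\lambda_{e_1}\cdots\lambda_{e_k}H_0(h).
\]
When $h\in\BB$, a boundary point of level $l$ must lie in a segment $W_e$ of that level. By Theorem~\ref{thm:boundary}, each of the $k$ levels has a boundary point, while only $k$ observations in (\ref{eq:local}) lie in such segments. So a term of (\ref{eq:local}) vanishes unless $e_1,\ldots,e_k$ is an ordering of $\{(l,v_l):l\in\LL\}$ for some $v$. In that case $E_v$ holds almost everywhere on $\{h\in\BB\}$. Conversely, $E_v$ and $h\in\BB$ put each $(x_l',y_l')$ in $W_{(l,v_l)}$.

By symmetry, this proves the lemma for $\Psi=H_0(h)\prod_i1_{A_i}(z_i)$. Now regard $\sum_vm(v)\prod_l\lambda_l(v_l)$ as the integral of $\Psi$ against a signed measure in the variables $(y_1,\ldots,y_{n-k},h)$, finite on bounded sets. This measure is carried by the set where $h$ is feasible and no $z_i$, $i\le n-k$, is an endpoint. The argument above applies equally when the $A_i$ are replaced by subsegments, so the measure vanishes on each box $A_1\times\cdots\times A_{n-k}\times\BB$. Countably many boxes cover the set that carries it, so it is zero.
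\end{proof}

Suppose now that $\phi$ is bounded, $X\sim\Q$, and $Y$ has a positive conditional density $\pi(y\mid x)$. Let $\lambda$ be a bounded Borel function on $\X\times\Sigma$ with
\begin{equation}
\label{eq:centered}
\sum_{\sigma\in\Sigma}\int\lambda(x,\sigma)\,\Q(dx)=0,
\end{equation}
and let $w$ be a bounded Borel function with bounded support in $\R^d\times\R$. If level $l$ is simple, write its boundary point as $(X_{(l)},Y_{(l)})$, where $Y_{(l)}=f_{\hat\theta}(X_{(l)})+\sigma_{(l)}q_l$ and $\sigma_{(l)}\in\Sigma$, and put
\[
\xi_l=\frac{w(\hat\theta,q_l)\,\lambda(X_{(l)},\sigma_{(l)})}{\pi(Y_{(l)}\mid X_{(l)})}.
\]
Otherwise put $\xi_l=0$. In split conformal prediction, the $\xi_l$ are independent with mean zero, given $\hat\theta$ and the margins. The next theorem shows that much of this survives for every distribution-free procedure.

\begin{thm}
\label{thm:holdout}
Suppose $|\xi_l|\le K$ for all $l$. Then $\E[\prod_{l\in\LL}\xi_l\mid\hat\theta]=0$ whenever $|\LL|\ge2$. Consequently,
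\begin{equation}
\label{eq:holdout}
\Big|\E\Big[\sum_{l=1}^L\xi_l\,\Big|\,\hat\theta\Big]\Big|\le K\qquad\text{and}\qquad \E\Big(\sum_{l=1}^L\xi_l\Big)^2=\E\sum_{l=1}^L\xi_l^2.
\end{equation}
\end{thm}

\begin{proof}
Let $k=|\LL|\ge2$, and let $b$ be a bounded Borel function. Fix $x_1,\ldots,x_{n-k}$ and take
\[
\Psi=b(\hat\theta)\prod_{l\in\LL}w(\hat\theta,q_l)\prod_{i\le n-k}\pi(y_i\mid x_i).
\]
On $E_v\cap\{\Psi\ne0\}$, each $y'_l$ lies in a fixed bounded interval. Hence $m$ is bounded, and Lemma~\ref{lem:cancel} extends to this $\Psi$ by dominated convergence.

Choose nonzero numbers $c_l$, $l\in\LL$, with sum zero. For any finitely supported $\zeta$ on $\X\times\Sigma$ with sum zero, the functions $\lambda_l=c_l\zeta$ satisfy (\ref{eq:relation}). Thus $\sum_v\bar m(v)\prod_l\zeta(v_l)=0$, where $\bar m$ is the average of $m$ over all permutations of its $k$ arguments. By polarization, the same holds with $k$ different functions $\zeta_l$, each with sum zero. Fix $v_*\in\X\times\Sigma$ and take $\zeta_l=1_{\{v_l\}}-1_{\{v_*\}}$. This expresses $\bar m(v)$ as a finite sum of bounded functions, each of which omits at least one argument. By (\ref{eq:centered}),
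\[
\sum_{(\sigma_l)\in\Sigma^{\LL}}\int m(v)\prod_{l\in\LL}\lambda(x'_l,\sigma_l)\,\Q(dx'_l)=0.
\]
Integrate over $x_1,\ldots,x_{n-k}$ with respect to $\Q$, and multiply by $n!/(n-k)!$, the number of ways to assign observations to the levels in $\LL$. The result is $\E[b(\hat\theta)\prod_{l\in\LL}\xi_l]$, since the densities of the boundary points cancel the denominators of the $\xi_l$. This proves the first assertion, and the second moment formula follows from the case $k=2$.

Finally, each factor $1\pm\xi_l/K$ is nonnegative. Expanding their product gives
\[
0\le\E\Big[\prod_{l=1}^L(1\pm\xi_l/K)\,\Big|\,\hat\theta\Big]=1\pm K^{-1}\E\Big[\sum_{l=1}^L\xi_l\,\Big|\,\hat\theta\Big].\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} The first bound in (\ref{eq:holdout}) does not grow with $L$. However the fit is computed, the total bias of all $L$ terms is at most the bound on a single term.

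\subsection{The cost of calibration}

\noindent\textbf{Answer to Question (II): No. Split conformal prediction is asymptotically optimal among all procedures with its coverage law.}

\medskip

Suppose the coverages are distributed as the order statistics of $L$ independent uniform variables, and $L/n\to\gamma$. Then $\nu$ is $\gamma$ times Lebesgue measure, and (\ref{eq:main}) becomes
\[
\risk\ge\frac{d}{(1-\gamma)I}.
\]
For $\gamma<1$, this is the risk of an efficient estimator computed from $n-L$ observations. For $\gamma=1$, the risk is infinite. It remains to prove (\ref{eq:main}). We follow the proof of the van Trees inequality (Gill and Levit 1995), after subtracting from the likelihood score the part carried by the boundary points.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Theorem~\ref{thm:boundary}, the margins are the values of $s_{\hat\theta}$ at distinct observations. Hence the number of $U_l$ in an interval $(u,u']$ is at most the number of observations in a set $\{q<s_{\hat\theta}\le q'\}$ of probability $u'-u$. Such sets form a Vapnik--Chervonenkis class. By the uniform law of large numbers, the expected number is at most $n(u'-u)+o(n)$. So $\nu$ is at most Lebesgue measure.

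To prove (\ref{eq:main}), assume $\risk<\infty$. Draw $\theta$ from a smooth prior density $\rho$ with compact support in $\Theta$ and finite Fisher information. Expectations now include $\theta$. Put $\Delta=\sqrt n(\hat\theta-\theta)$, and pass to a subsequence along which
\begin{equation}
\label{eq:tight}
\limsup_n\E\min\{|\Delta|^2,M\}\le\risk\quad\text{for every $M$.}
\end{equation}
Let
\[
T=n^{-1/2}\Big\{\sum_{i=1}^n\psi(\varepsilon_i)\phi(X_i)+\nabla\log\rho(\theta)\Big\},\qquad\text{so that}\qquad \E|T|^2=dI+o(1).
\]
Let $V$ be an $\R^d$-valued function of the data, the seed and $\theta$ that is bounded and has a bounded continuous derivative in $\theta$. Integration by parts in $\theta$ gives
\begin{equation}
\label{eq:parts}
\E[T\cdot V]=-n^{-1/2}\,\E[\operatorname{div}_\theta V].
\end{equation}

Fix a smooth $\chi:\R^d\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Fix a continuous $a:\R\to[0,1]$ with compact support. For $c\ge1$, write $\chi_c=\chi(\Delta/c)$. Below, $o(1)$ refers to $n\to\infty$ with $c$ fixed, and the constants in $O(c^{-2})$ do not depend on $n$ or $c$. By (\ref{eq:tight}), the event $|\Delta|>c$ has probability $O(c^{-2})+o(1)$. For $V=\chi_c\Delta$, (\ref{eq:tight}) and (\ref{eq:parts}) therefore give
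\begin{equation}
\label{eq:V}
\E|V|^2\le\risk+o(1),\qquad \E[T\cdot V]=d+O(c^{-2})+o(1).
\end{equation}

Let $\sum'$ denote a sum over the simple levels, and let $\varepsilon_{(l)}=Y_{(l)}-f_\theta(X_{(l)})$. Define
\[
S=\frac{\chi_c}{\sqrt n}\sum\nolimits'a(q_l)\psi(q_l)\frac{g(q_l)}{g(\varepsilon_{(l)})}\,\sigma_{(l)}\phi(X_{(l)}),\qquad
B=\frac{\chi_c}{n}\sum\nolimits'a(q_l)\psi(q_l)^2|\phi(X_{(l)})|^2.
\]
When $\chi_c\ne0$, we have $\varepsilon_{(l)}=\sigma_{(l)}q_l+o(1)$ uniformly. In the terms that contribute, it follows that
\[
g(q_l)/g(\varepsilon_{(l)})=1+o(1),\qquad \sigma_{(l)}\psi(\varepsilon_{(l)})=\psi(q_l)+o(1).
\]
For fixed $\theta$, the $j$-th coordinate of $\sqrt nS$ is a sum $\sum_l\xi_l$ as in Theorem~\ref{thm:holdout}, with $\lambda(x,\sigma)=\sigma\phi_j(x)$. This $\lambda$ satisfies (\ref{eq:centered}) for all three shapes, and $K$ can be chosen independently of $n$ and $\theta$. The same is true if $\chi_c$ is replaced by $\chi_cV_j$ or by $(\partial_j\chi)(\Delta/c)$. Hence (\ref{eq:holdout}) gives
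\begin{equation}
\label{eq:S}
\E[S\cdot V]=o(1),\qquad \E|S|^2\le\E B+o(1).
\end{equation}

Next apply (\ref{eq:parts}) to $S$. The term in which $\chi_c$ is differentiated contributes $o(1)$, by the first bound in (\ref{eq:holdout}). For the remaining term, use $\nabla_\theta\{1/g(\varepsilon_{(l)})\}=-\psi(\varepsilon_{(l)})\phi(X_{(l)})/g(\varepsilon_{(l)})$. We obtain
\begin{equation}
\label{eq:TS}
\E[T\cdot S]=\E B+o(1).
\end{equation}

To evaluate $\E B$, use the first bound in (\ref{eq:holdout}) with $\lambda=|\phi|^2-d$ and $w=\chi_c\,a(q)\psi(q)^2g(q)$. It shows that replacing $|\phi(X_{(l)})|^2$ by $d$ changes $\E B$ by $o(1)$. Adding the at most $d$ levels that are not simple also changes it by $o(1)$. When $\chi_c\neq0$, we have $U_l=G(q_l)+o(1)$ uniformly in $l$. The function $J_a(u)=a\{G^{-1}(u)\}J(u)$ extends continuously to $[0,1]$. Therefore
\begin{equation}
\label{eq:B}
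\E B=d\int J_a\,d\nu+O(c^{-2})+o(1).
\end{equation}

By (\ref{eq:V})--(\ref{eq:B}),
\[
\E[(T-S)\cdot V]=d+O(c^{-2})+o(1),\qquad \E|T-S|^2\le d\Big(I-\int J_a\,d\nu\Big)+O(c^{-2})+o(1).
\]
Apply the Cauchy--Schwarz inequality. Then let $n\to\infty$, $c\to\infty$ and $a\uparrow1$, in this order. We get $d^2\le d\,(I-\int J\,d\nu)\,\risk$, which is (\ref{eq:main}).
\end{proof}

\subsection{Affine fits}

In this subsection $\X=\R^p$, and $f_\theta(x)=t_0+t\cdot x$, with $t_0=0$ in the one-sided cases. Write $\hat t$ for the fitted slope, $r_i=y_i-\hat t\cdot x_i$, and $\bar r$ for the mean of the $r_i$. For a design $\mathbf x=(x_1,\ldots,x_n)$, define a measure on $\R^p\times\R^n$ by
\[
M^{i,l}_{\mathbf x}(A)=\int_{\R^n}\Pr\{(\hat t,r)\in A,\ z_i\text{ is the only boundary point of level }l\mid z^n\}\,dy.
\]
The next lemma says that a boundary point can slide along its boundary without affecting the slope.

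\begin{lem}
\label{lem:slide}
The measure $M^{i,l}_{\mathbf x}$ does not depend on $x_i$.
\end{lem}

\begin{proof}
By symmetry, take $i=n$. Apply Lemma~\ref{lem:cancel} with $\LL=\{l\}$ and $\Psi\ge0$, and fix $\sigma$. Every finitely supported function on $\R^p\times\{\sigma\}$ that annihilates the affine functions satisfies (\ref{eq:relation}), so it annihilates $x\mapsto m(x,\sigma)$. Hence $m(\cdot,\sigma)$ is affine. It is also nonnegative on $\R^p$, so it is constant. On $E_v$ we have $r_n=\hat t_0+\sigma q_l$. Thus $(\hat t,r)$ is a function of $\sigma$ and the arguments of $\Psi$ that does not involve $x_n$. The lemma follows by monotone convergence and summation over $\sigma$.
\end{proof}

\noindent\textbf{Answer to Question (III): No. This is impossible even for a single level.}

\begin{thm}
\label{thm:ols}
Let $n\ge3$. No distribution-free procedure uses the least squares or ridge fit of the whole sample, with an unpenalized intercept and a fixed penalty $\Lambda\ge0$.
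\end{thm}

\begin{proof}
Such a fit satisfies $\sum_j(r_j-\bar r)x_j=\Lambda\hat t$, and $\hat t_0=\bar r$ in the two-sided case. Take any design for which, for almost all $y$, the values $s_{\hat\theta}(z_j)$ are distinct and no $r_j$ equals $\bar r$. The design $\mathbf x=0$ is one example. By Theorem~\ref{thm:boundary}, some $M^{i,1}_{\mathbf x}$ is nonzero. By Lemma~\ref{lem:slide}, this measure is unchanged when $x_i$ is replaced by $x_i'\ne x_i$. It is therefore carried by the solutions of both systems of normal equations. Subtracting the systems gives $r_i=\bar r$, a contradiction.
\end{proof}

\noindent\textbf{Answer to Question (IV): No. The slope must be independent of the data.}

\begin{thm}
\label{thm:rigid}
If a distribution-free procedure has $L=n$ levels, then $\hat t$ is independent of the unordered sample, and its law is the same for all $\prob\in\PP$. If the procedure is also deterministic and symmetric, then $\hat t$ is almost surely equal to a fixed vector.
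\end{thm}

\begin{proof}
By Theorem~\ref{thm:boundary}, each observation is the only boundary point of exactly one level. So, for each $i$, the sum $\sum_lM_{\mathbf x}^{i,l}$ equals
\[
M(A)=\int_{\R^n}\Pr\{(\hat t,r)\in A\mid z^n\}\,dy.
\]
By Lemma~\ref{lem:slide}, $M$ does not depend on the design. Let $e_1$ be the first coordinate vector of $\R^n$. The design $(x,0,\ldots,0)$ shows that, for each $x\in\R^p$, the image of $M$ under $(t,r)\mapsto r+(t\cdot x)e_1$ is Lebesgue measure.

Take $a\in C_c^\infty(\R^p)$ and $b\in C_c^\infty(\{\omega\in\R^n:\omega_1\ne0\})$. Write $\check a(t)=\int a(\zeta)e^{\mathrm i\zeta\cdot t}d\zeta$, define $\check b$ in the same way, and put
\[
u(x,y)=\int|\omega_1|^p\,a(\omega_1x)\,b(\omega)\,e^{\mathrm i\omega\cdot y}\,d\omega.
\]
This function has bounded support in $x$ and decays rapidly in $y$, uniformly in $x$. Moreover,
\[
\int u(x,y)\,dy=0,\qquad \int u\big(x,r+(t\cdot x)e_1\big)\,dx=\check a(t)\check b(r).
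\]
Since $\iint|u(x,r+(t\cdot x)e_1)|\,dM\,dx=\iint|u(x,y)|\,dy\,dx<\infty$, Fubini's theorem gives $\int\check a(t)\check b(r)\,dM=0$.

At the design $\mathbf x=0$ we have $r=y$. Hence the bounded function $y\mapsto\E[\check a(\hat t)\mid \mathbf x=0,y]$ has a Fourier transform supported in $\{\omega_1=0\}$. The same argument applies to every coordinate, so the transform is supported at the origin. The function is thus a bounded polynomial, that is, a constant, almost everywhere. Countably many $\check a$ determine a distribution, so $M$ is the product of a probability measure $\mu$ on $\R^p$ and Lebesgue measure. The map $(t,r)\mapsto(t,(r_i+t\cdot x_i)_{i\le n})$ preserves this product. Therefore $\hat t$ has conditional law $\mu$ for every design and almost every $y$. For a deterministic symmetric procedure, $\mu$ is a point mass.
\end{proof}

\noindent\textbf{Remark.} Theorems~\ref{thm:boundary} and \ref{thm:rigid} give a regression version of the theorem of Robbins (1944). The only deterministic, symmetric, distribution-free system of $n$ parallel affine upper bounds is $t\cdot x+W_{(l)}$, $l=1,\ldots,n$, where $t$ is fixed and the $W_{(l)}$ are the ordered values of $Y_i-t\cdot X_i$. This is the form of the upper bound in Hong and Nasreddine (2025).

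\section{A strategy that attains the bound}

Theorem~\ref{thm:main}(a) charges only for observations whose residual ranks lie among the requested levels. We therefore hide these observations and fit on the others. The construction combines a one-step estimator with the statistically equivalent blocks of Fraser (1953) and Kemperman (1956).

Let $\Gamma$ be a finite union of disjoint nondegenerate closed intervals in $(0,1)$. Choose disjoint intervals $[u_j,v_j]\subset(0,1)$ whose interiors contain the components of $\Gamma$. Let
\[
\mathcal V=\Big\{y\in\R: G\Big(\max_{\sigma\in\Sigma}\sigma y\Big)\notin\bigcup\nolimits_j[u_j,v_j]\Big\}.
\]
Choose $\psi_0\in C_c^\infty(\mathcal V)$ with $\E\psi_0'(\varepsilon)\ne0$, taking it odd in the two-sided case. For large $n$, proceed as follows.

\begin{enumerate}
\item Compute a pilot $\theta_0=n_0^{-1}\sum_{i\le n_0}Y_i\phi(X_i)$, where $n_0=\lceil n^{2/3}\rceil$. The later steps use only the other $N=n-n_0$ observations.
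\item Let $a_j$ and $b_j$ be the order statistics of $s_{\theta_0}(Z_i)$ of ranks $\lfloor Nu_j\rfloor$ and $\lfloor Nv_j\rfloor$. Call $Z_i$ \emph{hidden} if $a_j<s_{\theta_0}(Z_i)<b_j$ for some $j$, and \emph{visible} otherwise.
\item Compute
\[
\theta_1=\theta_0+\frac{1}{N\,\E\psi_0'(\varepsilon)}\sum_{\text{visible }i}\psi_0\{Y_i-f_{\theta_0}(X_i)\}\phi(X_i).
\]
\item Put $\eta=\sup_x|f_{\theta_1}(x)-f_{\theta_0}(x)|$ and $t_*=\min\{1,\min_j(b_j-a_j)/(3\eta)\}$. For $0\le t\le t_*$, let $\theta_t=\theta_0+t(\theta_1-\theta_0)$ and
\[
I_j(t)=\{s_{\theta_t}\le a_j+\eta t\},\qquad O_j(t)=\{s_{\theta_t}<b_j-\eta t\}.
\]
Since $|s_{\theta_t}-s_{\theta_{t'}}|\le\eta|t-t'|$, the set $I_j(t)$ grows and $O_j(t)$ shrinks with $t$. Let $\tau$ be the first time at which a total of $\lceil n^{5/6}\rceil$ hidden observations have left the shells $O_j(t)\setminus I_j(t)$. If there is no such time, let $\tau=t_*$.
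\item Return $\hat\theta=\theta_\tau$. As margins, return the order statistics of the $N$ values $s_{\hat\theta}(Z_i)$ whose ranks $l$ satisfy $l/N\in\Gamma$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We first show that this procedure is distribution-free. Fix $\prob\in\PP$ and condition on the pilot sample. Every level set of every $s_\theta$ is $\prob$-null, so ties among scores or among exit times have probability zero. Label each observation $z$ with $\prob\{s_{\theta_0}\le s_{\theta_0}(z)\}$. These $N$ labels are independent and uniform. We change the labels twice without changing their joint law.

Condition on the visible observations and on which shell contains each hidden one. The hidden observations are then independent, each with law $\prob$ conditioned on its shell, and the sets in Step~4 are fixed. For shell $j$, list the sets $I_j(t)$ with $t$ increasing, then $\{s_{\theta_{t_*}}\le q\}$ for $a_j+\eta t_*<q<b_j-\eta t_*$, and then $O_j(t)$ with $t$ decreasing. This is an increasing family whose probability varies continuously. Relabel a hidden observation with the infimum of the probabilities of the members that contain it. Like the old label, the new one is uniform between $\prob\{I_j(0)\}$ and $\prob\{O_j(0)\}$.

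Next condition also on $\tau$ and on the observations that have left by time $\tau$. This conditioning involves the remaining hidden observations only through their membership in the shells $O_j(\tau)\setminus I_j(\tau)$. They are therefore independent, with law $\prob$ conditioned on these shells. Relabel each of them with $\prob\{s_{\hat\theta}\le s_{\hat\theta}(z)\}$. Both its previous label and this one are uniform between $\prob\{I_j(\tau)\}$ and $\prob\{O_j(\tau)\}$.

An observation that remains in a shell has the same rank by final label as by $s_{\hat\theta}$. For large $n$, every rank $l$ with $l/N\in\Gamma$ is held by such an observation, because at most $\lceil n^{5/6}\rceil$ have left. The corresponding coverage is its label. Hence the coverages are the order statistics, of ranks $l\in N\Gamma$, of $N$ independent uniform variables. So the procedure is distribution-free, and its profile is Lebesgue measure on $\Gamma$.

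Now assume (\ref{eq:model}). The following statements hold uniformly in $\theta\in\Theta$. We have $\theta_0-\theta=O_P(n^{-1/3})$, and $a_j$ and $b_j$ converge in probability to $G^{-1}(u_j)$ and $G^{-1}(v_j)$. So, with probability tending to one, $\psi_0$ vanishes at the pilot residual of every hidden observation, and the sum in Step~3 equals the sum over all $N$ observations. A Taylor expansion gives
\[
\theta_1-\theta=\frac{1}{N\,\E\psi_0'(\varepsilon)}\sum_i\psi_0(\varepsilon_i)\phi(X_i)+O_P(n^{-2/3}),
\]
and the summands have mean zero. Thus $\eta=O_P(n^{-1/3})$. An observation can leave shell $j$ only if its pilot score is within $2\eta$ of $a_j$ or $b_j$. Finite Fisher information implies that $g$ is bounded, so the pilot scores have a bounded density. By the Dvoretzky--Kiefer--Wolfowitz inequality, there are $O_P(n^{2/3})$ such observations. Hence $\hat\theta=\theta_1$ with probability tending to one.

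Since $\E\psi_0'=\E\psi_0\psi$, the central limit theorem gives $\risk=d\,\E\psi_0^2/(\E\psi_0\psi)^2$, and the limit inferior in the definition of $\risk$ is a limit. Let $\psi_0$ approach $\psi1_{\mathcal V}$ in $L^2(g)$, and let $\bigcup_j[u_j,v_j]$ shrink to $\Gamma$. The risk then approaches $d/(I-\int_\Gamma J\,du)$.

Finally, any $\nu$ that is at most Lebesgue measure is a weak limit of Lebesgue measures on such sets $\Gamma$. Along this approximation $\int_\Gamma J\,du\to\int J\,d\nu$, because the densities are bounded by one and $J$ is integrable. Let the choices of $\Gamma$, $[u_j,v_j]$ and $\psi_0$ vary sufficiently slowly with $n$. This gives a sequence with profile $\nu$ whose risk is at most the right side of (\ref{eq:main}). Part~(a) gives equality.
\end{proof}

\section{Illustration}

Consider two-sided intervals and standard normal errors. For $U_l$ in a compact subset of $(0,1)$, a Taylor expansion of the coverage gives
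\[
q_l=G^{-1}(U_l)\Big\{1+\tfrac12|\hat\theta-\theta|^2\Big\}+O(|\hat\theta-\theta|^3).
\]
Thus, at a given coverage, $|\hat\theta-\theta|^2/2$ is the leading term of the relative excess length over the interval centered at the true regression function.

Here $I=1$. With $z=G^{-1}(u)$, we have $\int_0^uJ(v)\,dv=u-2zg(z)$. By Theorem~\ref{thm:main}, the best efficiency relative to least squares on the whole sample is $1-\int J\,d\nu$. Table~\ref{table:1} evaluates this formula. The high confidence levels are the expensive ones. Those between $80\%$ and $99\%$ involve $19\%$ of the observations but use up more than half of the information.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{l|cc}
\hline
Profile $\nu$ & $\lim L/n$ & Best efficiency\\
\hline
Half of Lebesgue measure (an even split) & 0.50 & 0.500\\
Lebesgue measure on $[0.90,0.99]$ & 0.09 & 0.645\\
Lebesgue measure on $[0.80,0.99]$ & 0.19 & 0.435\\
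Lebesgue measure on $[0,0.90]$ & 0.90 & 0.439\\
Lebesgue measure on $[0.50,1]$ & 0.50 & 0.071\\
Lebesgue measure on $[0,1]$ & 1.00 & 0\\
\hline
\end{tabular}
\end{center}
\caption{The largest asymptotic efficiency of the fit among all distribution-free two-sided procedures with a given profile, for normal errors.}
\label{table:1}
\end{table}

\section{Concluding remarks}

A data scientist who wants a common fit, a margin for each level and a distribution-free coverage law must give up the information in one observation per level. Split conformal prediction pays this price and no more. The fixed slope of Hong and Nasreddine (2025) is the extreme case in which all $n$ observations are spent.

The hypothesis is less demanding than it may appear. Every joint moment of the coverages under $(1-\epsilon)\prob_0+\epsilon\prob$ is a polynomial in $\epsilon$. So if the coverage law is constant on an arbitrarily small contamination neighborhood of one $\prob_0$ within $\PP$, it is constant on all of $\PP$.

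Exactness of the law is nevertheless essential to our proofs. They give no lower bound for methods that promise only marginal validity or an inequality for the coverage law. Theorem~\ref{thm:main} is asymptotic with $d$ fixed, and it assigns no first-order cost to $o(n)$ levels. We also leave open the case of intervals $\hat f(x)\pm q_l\hat s(x)$ with a learned scale $\hat s$.

\section*{References}
\begin{description}

\item{} Amann, N.~(2025). Conditional validity and a fast approximation formula of full conformal prediction sets. arXiv:2508.05272.

\item{} Bates, S., Cand\`es, E., Lei, L., Romano, Y.~and Sesia, M.~(2023). Testing for outliers with conformal $p$-values. \emph{Annals of Statistics}~51(1), 149--178.

\item{} Bian, M.~and Barber, R.F.~(2023). Training-conditional coverage for distribution-free predictive inference. \emph{Electronic Journal of Statistics}~17(2), 2044--2066.

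\item{} Campi, M.C.~and Garatti, S.~(2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization}~19(3), 1211--1230.

\item{} Das, S., Yaghooti, B., Kuffner, T.A.~and Lahiri, S.N.~(2026). On optimal data splitting for split conformal prediction. arXiv:2606.31600.

\item{} Fraser, D.A.S.~(1953). Nonparametric tolerance regions. \emph{Annals of Mathematical Statistics}~24(1), 44--55.

\item{} Fraser, D.A.S.~and Guttman, I.~(1956). Tolerance regions. \emph{Annals of Mathematical Statistics}~27(1), 162--179.

\item{} Gazin, U., Blanchard, G.~and Roquain, E.~(2024). Transductive conformal inference with adaptive scores. arXiv:2310.18108.

\item{} Gibbs, I.~and Cand\`es, E.J.~(2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.

\item{} Gill, R.D.~and Levit, B.Y.~(1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}~1, 59--79.

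\item{} Hong, L.~(2026). A new strategy for model-free valid prediction of future insurance severity in supervised learning. arXiv:2601.21153.

\item{} Hong, L.~and Nasreddine, N.R.~(2025). On some practical challenges of conformal prediction. arXiv preprint.

\item{} Kemperman, J.H.B.~(1956). Generalized tolerance limits. \emph{Annals of Mathematical Statistics}~27(1), 180--186.

\item{} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J.~and Wasserman, L.~(2018). Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}~113(523), 1094--1111.

\item{} L\"utzow, L., Garatti, S., Campi, M.C., Lindemann, L.~and Althoff, M.~(2026). Multi-variable conformal prediction: optimizing prediction sets using multiple calibration variables. arXiv:2605.12341.

\item{} Papadopoulos, H., Proedrou, K., Vovk, V.~and Gammerman, A.~(2002). Inductive confidence machines for regression. \emph{Machine Learning: ECML 2002}, 345--356.

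\item{} Robbins, H.~(1944). On distribution-free tolerance limits in random sampling. \emph{Annals of Mathematical Statistics}~15(2), 214--216.

\item{} Tukey, J.W.~(1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions---the continuous case. \emph{Annals of Mathematical Statistics}~18(4), 529--539.

\item{} Vovk, V.~(2012). Conditional validity of inductive conformal predictors. \emph{Proceedings of Machine Learning Research}~25, 475--490.

\item{} Vovk, V., Gammerman, A.~and Shafer, G.~(2005). \emph{Algorithmic Learning in a Random World}. New York: Springer.

\item{} Wilks, S.S.~(1941). Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}~12(1), 91--96.

\end{description}

\end{document}
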